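\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\alg}{\textsc{SplitUCRL}\xspace}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\wb}{\overline}
\newcommand{\good}{s_{+}}
\newcommand{\bad}{s_{-}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\clip}{clip}

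\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Minimax Regret in Average-Reward Stochastic Games\\ with Randomly Split Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in an unknown average-reward stochastic game, against an arbitrary opponent whose actions are observed.
For games with $S$ states, $A$ and $B$ actions for the two players, and diameter $D$, we give a polynomial-time algorithm with regret $\wt O(\sqrt{DSABT})$.
The bound holds at every horizon $T$, has no lower-order term, and requires no knowledge of $D$.
For $B\le S$ we prove that it is minimax optimal up to logarithmic factors once $T\ge SAB^3/D$, and at every horizon if also $B\le D$.
\end{abstract}

\section{Introduction}
For communicating Markov decision processes (MDPs), \citet{jaksch} proved a regret bound of $\wt O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$.
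\citet{fruit20} improved the upper bound to $\wt O(\sqrt{D\Gamma SAT}+D^2S^2A)$, where $\Gamma\le S$ bounds the number of next states.
The remaining factor $\sqrt\Gamma$ pays for the dependence between the optimistic bias function and the samples on which it is evaluated.
\citet{zhangji}, \citet{boone} and \citet{zamir} removed this factor for large $T$.
The last of these works obtains $\wt O(\sqrt{HSAT}+HS^2A)$ given a bound $H$ on the span of the optimal bias.
All three analyses compare the optimistic bias with the true one, which does not depend on the samples.

This comparison breaks down when the learner faces an opponent.
The opponent may hold back its best actions for as long as it likes, so the optimistic bias need not approach the true one.
Online learning in average-reward stochastic games goes back to \citet{brafman}, and the guarantees have remained far from those for MDPs.
\citet{wei} proved regret $\wt O((DS^2ABT^2)^{1/3})$ for games of diameter $D$.
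They also proved $\wt O(DS\sqrt{ABT}+D^3S^5AB)$ under the stronger assumption that \emph{every} pair of policies reaches every state in $D$ expected steps.
\citet{jafarnia} obtained a Bayesian regret of $\wt O(HS\sqrt{ABT})$.
A separate line of work gives bounds independent of $B$ for episodic games \citep{tian,appel,liu}.

We prove that regret $\wt O(\sqrt{DSABT})$ is achievable in polynomial time, at every horizon and without knowing $D$ (Thm.~\ref{thm:upper}).
The algorithm plans optimistically on a randomly chosen part of its data.
The randomization controls the dependence between the bias and the samples, whether or not the bias converges.
We also prove a lower bound of the same order for $B\le S$ (Thm.~\ref{thm:lower}).
In particular, the dependence on the product $AB$ cannot be replaced by $A+B$.

\section{Preliminaries}
A zero-sum stochastic game \citep{shapley} has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions for the learner, and a set $\cB$ of $B$ actions for the opponent.
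Let $\cX=\cS\times\cA\times\cB$ and $X=SAB$.
When a \emph{triple} $x=(s,a,b)$ is played, a reward and a next state are drawn from a fixed distribution on $[0,1]\times\cS$.
We write $r(x)$ for the mean reward and $p(x)\in\Delta_S$ for the law of the next state, where $\Delta_S$ is the simplex.

For a matrix $Q$, let $\val Q=\max_{\pi\in\Delta_A}\min_b\sum_a\pi(a)Q(a,b)$.
For $v\in\R^S$, let $\spn(v)=\max v-\min v$, and let $\V_p(v)$ be the variance of $v(s')$ when $s'\sim p$.
Functions of vectors, and sums of vectors and scalars, are taken coordinatewise.
We write $\ln^+z=\max\{0,\ln z\}$.

The game has \emph{diameter at most $D$}, where $D\ge1$, if for every state $z$ the learner has a stationary randomized policy $\pi^z$ that reaches $z$ from every state in at most $D$ expected steps, whatever the opponent does.
Let $\tau_z(s)$ be the supremum of this expected time over the opponent's strategies.
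Then $\tau_z(z)=0$, $0\le\tau_z\le D$, and\footnote{Assumption~2 of \citet{wei} lets the learner's policy depend on the opponent's stationary policy. It also implies \eqref{eq:hitting}, which is all that we use. Indeed, the discounted hitting-time games have stationary saddle points \citep{shapley}, so their values are at most $D$. Any limit point of these values and of the learner's optimal policies, as the discount tends to $1$, satisfies \eqref{eq:hitting}.}
\begin{equation}\label{eq:hitting}
\tau_z(s)\ \ge\ 1+\sum_a\pi^z(a|s)\,p(s,a,b)^\top\tau_z\qquad\text{for all }s\ne z,\ b\in\cB .
\end{equation}
In such a game the \emph{optimality equation}
\begin{equation}\label{eq:optimality}
g^\star+h^\star(s)=\val\big[r(s,a,b)+p(s,a,b)^\top h^\star\big]_{a,b}\qquad\text{for all }s\in\cS
\end{equation}
has a solution with $\spn(h^\star)\le D$ (Lem.~\ref{lem:span} in App.~\ref{app:additional}).
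Whenever \eqref{eq:optimality} has a solution, $g^\star\in[0,1]$ is the value of the game.
By playing optimally in these matrix games, the learner secures an expected reward of at least $tg^\star-\spn(h^\star)$ in $t$ steps, and the opponent holds it to at most $tg^\star+\spn(h^\star)$.

\textbf{Learning Problem.}
The learner knows $\cS$, $\cA$ and $\cB$, but not $r$ or $p$.
At time $t$ the players choose $a_t$ and $b_t$ simultaneously in state $s_t$.
The learner then observes $b_t$, $r_t$ and $s_{t+1}$.
The opponent may know the game, the algorithm and the entire past, including the learner's past random choices.
The regret is $\Delta(T)=\sum_{t=1}^T(g^\star-r_t)$.
We write $x_t=(s_t,a_t,b_t)$, and $X_T\le SAB$ for the number of distinct triples among $x_1,\dots,x_T$.

\section{SplitUCRL}
The algorithm (Fig.~\ref{fig:alg}) takes a horizon $T\ge2$, a confidence level $\delta\in(0,1)$ and a parameter $H\in[1,\infty]$.
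The choice $H=\infty$ corresponds to having no prior knowledge.
Set
\[
\gamma=1-\frac1T,\qquad \iota=\ln\frac{24\,SXT^2}{\delta}\ \ge4 .
\]

The samples of each triple $x$ are cut, in order of arrival, into consecutive \emph{blocks} $j=1,2,\dots$ of size $2^j$.
The two halves of block $j$ are the \emph{batches} $(x,j,0)$ and $(x,j,1)$.
The \emph{profile} $J(x)$ is the number of blocks that $x$ has completed.
A \emph{split} is a vector $\sigma\in\{0,1\}^{\cX}$.
Under profile $J$ and split $\sigma$, triple $x$ \emph{uses} the batch $(x,J(x),\sigma(x))$ and no other data.

If this batch has size $n$, mean reward $\wh r$ and empirical next-state law $\wh p$, we define
\begin{equation}\label{eq:sets}
\wt r(x)=\min\Big\{1,\ \wh r+\sqrt{\iota/n}\Big\},\qquad
\cC(x)=\big\{q\in\Delta_S:\ \KL(\wh p\,\|\,q)\le\iota/n\big\}.
\end{equation}
If $J(x)=0$, we set $\wt r(x)=1$ and $\cC(x)=\Delta_S$.
These sets have the same shape as those of KL-UCRL \citep{filippi}, but their radius has no factor $S$.
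They need not contain $p(x)$.
As in \citet{azar}, it is enough to be optimistic for a few fixed vectors.

For $u,v\in\R^S$, let
\begin{equation}\label{eq:operator}
\begin{gathered}
Q[v](x)=\wt r(x)+\gamma\max_{q\in\cC(x)}q^\top v,\qquad
\clip_H(u)(s)=\min\{u(s),\ \min u+H\},\\
\cL v=\clip_H\big(s\mapsto\val Q[v](s,\cdot,\cdot)\big).
\end{gathered}
\end{equation}
Clipping is the span truncation of \citet{fruit18}; \citet{zamir} also combine it with the discount $1-1/T$.
Both $\val$ and $\clip_H$ are monotone and commute with adding a constant, so they are nonexpansive in the sup norm.
Hence $\cL$ is a monotone $\gamma$-contraction, and its fixed point lies in $[0,T]^S$.

In episode $k$ the algorithm uses the current profile $J_k$ and a fresh random split $\sigma_k$.
We give the corresponding objects a subscript $k$, and write $v_k$ for the fixed point of $\cL_k$.
The algorithm plays any policy $\pi_k$ such that
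\begin{equation}\label{eq:greedy}
\sum_a\pi_k(a|s)\,Q_k[v_k](s,a,b)\ \ge\ v_k(s)-\frac1T\qquad\text{for all }s,b .
\end{equation}
Since $v_k(s)\le\val Q_k[v_k](s,\cdot,\cdot)$, it suffices to solve the matrix games of a $\frac1{2T}$-approximation of $Q_k[v_k]$.
This takes $O(T\ln T)$ steps of value iteration.
Each step solves $S$ matrix games and $X$ convex programs to inverse polynomial accuracy.
There are at most $T$ episodes, so the running time is polynomial in $S$, $A$, $B$ and $T$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Input:} horizon $T$, confidence $\delta$, parameter $H\in[1,\infty]$, sets $\cS,\cA,\cB$.

\textbf{For} episodes $k=1,2,\dots$, until $T$ steps have been played, \textbf{do}
\begin{enumerate}
\item Let $J_k$ be the current profile. Draw $\sigma_k$ uniformly from $\{0,1\}^{\cX}$.
\item Form $\wt r_k(x)$ and $\cC_k(x)$ from the batches $(x,J_k(x),\sigma_k(x))$ as in \eqref{eq:sets}.
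\item Compute a policy $\pi_k$ satisfying \eqref{eq:greedy}.
\item \textbf{Repeat:} play $a_t\sim\pi_k(\cdot|s_t)$, observe $b_t$, and append $(r_t,s_{t+1})$ to the samples of $x_t$,\\
\textbf{until} this sample completes a block.
\end{enumerate}
\end{minipage}}
\caption{The \alg algorithm.}
\label{fig:alg}
\end{figure}

\paragraph{Regret Bound.}
The following theorem covers both an unknown diameter and a known bound on the bias span.

\begin{theorem}\label{thm:upper}
Assume one of the following.
\begin{enumerate}
\item[(a)] The game has diameter at most $D$, and $H=\infty$. Put $\Lambda=D$.
\item[(b)] Equation~\eqref{eq:optimality} has a solution with $\spn(h^\star)\le H<\infty$. Put $\Lambda=H$.
\end{enumerate}
Then for every $T\ge2$, every initial state and every opponent, \alg satisfies
\[
\Delta(T)\ \le\ \beta\,\iota\sqrt{\Lambda X_T\,T\ln T}\ \le\ \beta\,\iota\sqrt{\Lambda SAB\,T\ln T}
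\]
with probability at least $1-\delta$, where $\beta$ is a numerical constant.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge400$, $A\ge3$, $1\le B\le S$ and $D\ge10\log_2S$.
Assume that $B\le D$ or $T\ge SAB^3/D$.
For every algorithm there are a game of these dimensions with diameter at most $D$, an initial state, and a fixed sequence of opponent's actions, such that
\[
\E[\Delta(T)]\ \ge\ \beta'\min\bigg\{T,\ \sqrt{\frac{DSABT}{\ln^3S}}\bigg\},
\]
where $\beta'>0$ is a numerical constant.
\end{theorem}

Since $\Delta(T)\le T$, taking $\delta=1/T$ shows that the minimax regret is $\wt\Theta(\min\{T,\sqrt{DSABT}\})$ throughout the range of Thm.~\ref{thm:lower}.
We make no claim of optimality outside this range, in particular for $B>S$.
MDPs are the case $B=1$, where Thm.~\ref{thm:upper} removes both the factor $\sqrt\Gamma$ and the additive term from the bound of \citet{fruit20}.

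The algorithm also exploits weak opponents.
Suppose that in case (a) the opponent only plays actions from fixed sets $\cB(s)\subseteq\cB$.
Turning each unused action into a copy of an action of $\cB(s)$ does not change the run and does not increase the diameter.
So Thm.~\ref{thm:upper} holds with $g^\star$ replaced by the value of the restricted game.
For example, against a deterministic stationary opponent the regret relative to the best response is $\wt O(\sqrt{DSAT})$.

\section{Regret analysis for \alg}\label{sec:upper}
We may assume $\Lambda\le T$, since otherwise the bound follows from $\Delta(T)\le T$.
We regard the samples of each triple as an i.i.d.\ sequence drawn in advance and revealed one visit at a time.
The contents $\xi_i$ of the different batches $i$ are then independent.
Only batches with $j\le\log_2T$ can be used, and they have size $n\le T/2$.

Let $E$ be the event that every such batch, of every triple $x$, satisfies
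\begin{equation}\label{eq:E}
|\wh r-r(x)|\le\sqrt{\iota/n}\qquad\text{and}\qquad
\max\big\{q^\top h:\ \KL(\wh p\|q)\le\iota/n\big\}\ \ge\ p(x)^\top h
\end{equation}
for $h=h^\star$ and, in case (a), also for $h=-\tau_z$ for all $z\in\cS$.
We show in App.~\ref{app:kl} that $\Prob(E^c)\le\delta/4$.

Put $w_k=v_k-\min v_k$, and let $q_k(x)\in\cC_k(x)$ maximize $q^\top w_k$.

\begin{lemma}\label{lem:optimism}
Under $E$, every episode $k$ satisfies $\spn(v_k)\le\Lambda$ and, for all $s$ and $b$,
\begin{equation}\label{eq:bellman}
\sum_a\pi_k(a|s)\Big(g^\star+w_k(s)-\wt r_k(s,a,b)-q_k(s,a,b)^\top w_k\Big)\ \le\ \frac{2\Lambda}T .
\end{equation}
\end{lemma}
\begin{proof}
In case (b), clipping gives the span bound.
In case (a), \eqref{eq:hitting} and \eqref{eq:E} give $\cL_k(-\tau_z)(s)\ge\gamma(1-\tau_z(s))$ for $s\ne z$, and Lem.~\ref{lem:span} applies.

Normalize $h^\star$ so that $0\le h^\star\le\Lambda$, and let $c=Tg^\star-\Lambda$.
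By \eqref{eq:E}, for every $x$,
\[
Q_k[h^\star+c](x)\ \ge\ r(x)+\gamma\big(p(x)^\top h^\star+c\big)\ \ge\ r(x)+p(x)^\top h^\star+c-g^\star .
\]
By \eqref{eq:optimality} and $\spn(h^\star)\le H$, this gives $\cL_k(h^\star+c)\ge h^\star+c$.
Iterating $\cL_k$ yields $v_k\ge h^\star+c\ge c$.
Therefore, for $x=(s,a,b)$,
\[
Q_k[v_k](x)-v_k(s)=\wt r_k(x)+q_k(x)^\top w_k-w_k(s)-\frac{q_k(x)^\top v_k}T
\le\wt r_k(x)+q_k(x)^\top w_k-w_k(s)-g^\star+\frac\Lambda T .
\]
Averaging over $a$ and using \eqref{eq:greedy} gives \eqref{eq:bellman}.
\end{proof}

Fix an integer $K\in\{1,\dots,T\}$.
We bound the regret on the event that the run has exactly $K$ episodes, and take a union bound over $K$ at the end.
The analysis uses the deterministic parameter
\[
\eta=\min\bigg\{\frac1{64\Lambda},\ \iota\sqrt{\frac K{\Lambda T}}\bigg\}.
\]
Define the \emph{excess error} of triple $x$ in episode $k$ by
\begin{equation}\label{eq:excess}
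e_k(x)=\max\Big\{0,\ \wt r_k(x)-r(x)+\big(q_k(x)-p(x)\big)^\top w_k-\eta\big(4\V_{p(x)}(w_k)+1\big)\Big\}.
\end{equation}
Note that $e_k(x)\le2\Lambda$ whenever $\spn(v_k)\le\Lambda$.
With $k_t$ the episode of step $t$, let
\[
e_t=e_{k_t}(x_t),\qquad \zeta_t=w_{k_t}(s_{t+1})-w_{k_t}(s_t),\qquad
\cE=\sum_{t=1}^Te_t,\qquad \Sigma=\sum_{t=1}^T\zeta_t^2 .
\]
The increments $\zeta_t$ telescope within each episode.
So, under $E$ and with $K$ episodes,
\begin{equation}\label{eq:decomposition}
\Delta(T)\ \le\ K\Lambda+\sum_{t=1}^T(g^\star-r_t-\zeta_t).
\end{equation}
The last sum is controlled by the next lemma, whose proof is a martingale argument (App.~\ref{app:mds}).

\begin{lemma}\label{lem:mds}
Let $c_t\in[0,1]$ be weights such that $c_t$ is determined before $a_t$ is drawn.
With probability at least $1-e^{-\iota}$, if $E$ holds then
\[
\sum_{t=1}^Tc_t(g^\star-r_t-\zeta_t)\ \le\ 16\eta\Sigma+49\eta T+2\cE+\frac{2\iota}\eta .
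\]
\end{lemma}

It remains to bound $\cE$ and $\Sigma$.

\subsection{From $S$ to $\sqrt S$: Leaving one triple out}
A concentration bound that is uniform over all vectors $w_k$ would lose a factor $S$ in $\cE$.
We avoid this loss in three steps.
\begin{enumerate}
\item For a fixed profile and split, the batch of a triple affects $v_k$ through a single number.
This gives a test statistic of mean at most one for each batch.
\item Profiles are chosen adaptively, so we take a union bound over their possible sequences.
Its logarithmic cost is of order $K\iota$.
We can afford this cost once, but not once for each batch.
\item To pay it only once, we need the test statistics to behave as if they were independent.
They are not independent, because each depends on the batches of all the other triples.
We show that the random split makes up for this, at the cost of one factor $\iota$.
\end{enumerate}
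The first step is the leave-one-out argument of \citet{agarwal}, which \citet{kzhang} applied to games with a generative model.
The second is the profile argument of \citet{zhang24}.
In their finite-horizon setting every stage has its own transition kernel, and the order of the stages supplies the joint concentration.
A game with cycles has no such order.
The third step is, as far as we know, new.
It is related in spirit to the use of subsampling in adaptive data analysis \citep{blanc}.

Let $i$ be a batch of triple $x$, with next states $s^1,\dots,s^n$, and write $p=p(x)$.
For $v\in\R^S$ with $\spn(v)\le2\Lambda$, put
\[
\phi_v=1-\eta\,(v-p^\top v)\in[\tfrac12,\tfrac32]^S,\qquad
F_i(v)=\prod_{l=1}^n\frac{1/\phi_v(s^l)}{p^\top(1/\phi_v)} .
\]
Put $F_i(v)=0$ if $\spn(v)>2\Lambda$.
For every fixed $v$ we have $\E[F_i(v)]\le1$.

Given a profile $J$, a split $\sigma$ and $y\in[0,T]$, replace the entry $Q[v](x)$ in \eqref{eq:operator} by the constant $y$.
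The resulting operator is still a $\gamma$-contraction.
Let $v^{J,\sigma}_{x,y}$ be its fixed point.
It depends neither on the samples of $x$ nor on $\sigma(x)$.
Define
\begin{equation}\label{eq:Z}
Z_i(J,\sigma)=\frac1{T^2+1}\sum_{y\in\{0,\frac1T,\frac2T,\dots,T\}}F_i\big(v^{J,\sigma}_{x,y}\big).
\end{equation}
For fixed $J$ and $\sigma$, the mean of $Z_i(J,\sigma)$ given all the other batches is at most one.

\begin{lemma}\label{lem:loo}
Under $E$, if triple $x$ uses a batch $i$ of size $n$ in episode $k$, then
\[
e_k(x)\ \le\ \frac{3\iota+\ln^+Z_i(J_k,\sigma_k)}{\eta n}.
\]
\end{lemma}
\begin{proof}
Write $q=q_k(x)$, and let $v$ satisfy $\spn(v)\le2\Lambda$.
By Jensen's inequality,
\[
\wh p^\top\ln\phi_v\ \le\ \KL(\wh p\|q)+\ln(q^\top\phi_v)\ \le\ \frac\iota n-\eta\,(q-p)^\top v .
\]
Since $1/(1-z)\le1+z+2z^2$ for $z\le\frac12$, we have $\ln\big(p^\top(1/\phi_v)\big)\le2\eta^2\V_p(v)$.
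Thus $-\wh p^\top\ln\phi_v\le\frac1n\ln F_i(v)+2\eta^2\V_p(v)$, and
\begin{equation}\label{eq:fixedv}
(q-p)^\top v\ \le\ 2\eta\V_p(v)+\frac{\iota+\ln F_i(v)}{\eta n}.
\end{equation}

Abbreviate $u_y=v^{J_k,\sigma_k}_{x,y}$.
By nonexpansiveness, $\|u_y-u_{y'}\|_\infty\le\max\{|y-y'|,\ \gamma\|u_y-u_{y'}\|_\infty\}$.
Hence $\|u_y-u_{y'}\|_\infty\le|y-y'|$.
Moreover $v_k=u_{y^*}$ for $y^*=Q_k[v_k](x)\in[0,T]$.
So one of the vectors $v$ in the sum \eqref{eq:Z} satisfies $\|v-v_k\|_\infty\le1/T$.
For this vector,
\[
\spn(v)\le\Lambda+\frac2T\le2\Lambda,\qquad
\V_p(v)\le2\V_p(w_k)+\frac2{T^2},\qquad
F_i(v)\le(T^2+1)Z_i(J_k,\sigma_k).
\]
Then \eqref{eq:fixedv} gives
\[
(q-p)^\top w_k\ \le\ 4\eta\V_p(w_k)+\frac{\iota+\ln(T^2+1)+\ln^+Z_i(J_k,\sigma_k)}{\eta n}+\frac2T+\frac{4\eta}{T^2}.
\]
The last two terms sum to at most $1/(\eta n)$, and $\ln(T^2+1)+1\le\iota$.
Finally, under $E$ we have $\wt r_k(x)-r(x)\le2\sqrt{\iota/n}\le\eta+\iota/(\eta n)$.
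Substituting both bounds in \eqref{eq:excess} proves the lemma.
\end{proof}

\subsection{From $S$ to $\sqrt S$: Decoupling the triples}
Let $\alpha=e^{-\iota}$.
For a function $Z$ of the split, let $\wb Z$ be its upper $\alpha$-quantile: the largest $z$ such that $Z(\sigma)\ge z$ for at least a fraction $\alpha$ of all $\sigma\in\{0,1\}^{\cX}$.
A uniformly random split satisfies $Z(\sigma)\le\wb Z$ with probability at least $1-\alpha$.

The next lemma is the core of the proof.
A value attained on a fraction $\alpha$ of the splits is typically still attained after a small random set of batches is withheld from the planner.
The withheld batches can then be tested independently of one another.

\begin{lemma}[Decoupling]\label{lem:decoupling}
Let $(\xi_i)_{i\in I}$ be finitely many independent random variables.
Each index $i$ carries a triple $x(i)\in\cX$ and a bit $c(i)$.
For $i\in I$ and $\sigma\in\{0,1\}^{\cX}$, let $Z_i(\sigma)\ge0$ be random variables such that
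\begin{enumerate}
\item[(i)] $Z_i(\sigma)$ does not depend on the coordinate $\sigma(x(i))$;
\item[(ii)] $Z_i(\sigma)$ is a function of $\xi_i$ and of those $\xi_{i'}$ with $x(i')\ne x(i)$ and $c(i')=\sigma(x(i'))$;
\item[(iii)] $\E\big[Z_i(\sigma)\mid(\xi_{i'})_{i'\ne i}\big]\le1$.
\end{enumerate}
Then
\[
\E\exp\bigg(\frac1{32\iota}\sum_{i\in I}\ln\Big(1+\frac\alpha2\wb Z_i\Big)\bigg)\ \le\ 2^{|I|}.
\]
\end{lemma}
\begin{proof}
Let $\rho=1/(8\iota)$.
Independently of $\xi=(\xi_i)_{i\in I}$, draw a set $U\subseteq\cX$ that contains each triple independently with probability $\rho$, and an independent uniform $\omega\in\{0,1\}^{\cX}$.
Call $i$ \emph{withheld} if $x(i)\in U$ and $c(i)\ne\omega(x(i))$.
Let $W_i$ be the average of $Z_i(\sigma)$ over the splits $\sigma$ that agree with $\omega$ on $U$, and let
\[
\Pi=\prod_{i\text{ withheld}}(1+W_i).
\]

\emph{Step 1: fix $U$ and $\omega$.}
By (ii), each $W_i$ is a function of $\xi_i$ and of the variables that are not withheld.
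Given the latter variables, the factors of $\Pi$ are independent.
By (iii), each has conditional mean at most $2$.
Hence $\E_\xi[\Pi]\le2^{|I|}$.

\emph{Step 2: fix $\xi$ and $i$.}
We claim that
\begin{equation}\label{eq:survive}
\Prob_{U,\omega}\Big(W_i\ge\frac\alpha2\wb Z_i\Big)\ \ge\ \frac12 .
\end{equation}
The entropy argument for this claim is a standard one, familiar from parallel repetition \citep{raz}.
Let $\cG=\{\sigma:Z_i(\sigma)\ge\wb Z_i\}$, so that $|\cG|\ge\alpha2^X$.
Let $\sigma$ be uniform on $\cG$, let $\nu_U$ be the law of its restriction $\sigma_U$, and let $\mu_U$ be uniform on $\{0,1\}^U$.
Order $\cX$ arbitrarily.
Conditioning reduces Shannon entropy, so $\mathrm{Ent}(\sigma_U)\ge\sum_{x\in U}\mathrm{Ent}(\sigma_x\mid\sigma_{<x})$.
Averaging over $U$ gives $\E_U\mathrm{Ent}(\sigma_U)\ge\rho\ln|\cG|$.
Therefore
\[
\E_U\KL(\nu_U\|\mu_U)=\rho X\ln2-\E_U\mathrm{Ent}(\sigma_U)\ \le\ \rho\ln\frac1\alpha=\frac18 .
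\]
The set $\{\nu_U<\mu_U/2\}$ has $\mu_U$-measure at most twice the total variation distance between $\nu_U$ and $\mu_U$.
By Pinsker's and Jensen's inequalities,
\[
\Prob_{U,\omega}\Big(\nu_U(\omega_U)<\tfrac12\,2^{-|U|}\Big)\ \le\ \sqrt{2\,\E_U\KL(\nu_U\|\mu_U)}\ \le\ \frac12 .
\]
Outside this event, the fraction of the splits agreeing with $\omega$ on $U$ that lie in $\cG$ is $\nu_U(\omega_U)\,|\cG|\,2^{|U|-X}\ge\alpha/2$.
This proves \eqref{eq:survive}.

\emph{Step 3.}
The event that $i$ is withheld has probability $\rho/2$, and it involves only the coordinate $x(i)$ of $(U,\omega)$.
By (i), $W_i$ does not involve this coordinate.
So \eqref{eq:survive} gives, for every $\xi$,
\[
\E_{U,\omega}[\ln\Pi]\ \ge\ \frac\rho4\sum_{i\in I}\ln\Big(1+\frac\alpha2\wb Z_i\Big).
\]
By Jensen's inequality, $\exp(\E_{U,\omega}[\ln\Pi])\le\E_{U,\omega}[\Pi]$.
Take the expectation over $\xi$ and apply Step~1.
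\end{proof}

\begin{lemma}\label{lem:errors}
With probability at least $1-(2XT+1)e^{-\iota}$, if $E$ holds and the run has $K$ episodes, then
\[
\cE\ \le\ \frac{266\,K\iota^2}\eta+4\Lambda X_T .
\]
\end{lemma}
\begin{proof}
Let $\wb Z_i(J)$ be the upper $\alpha$-quantile of $\sigma\mapsto Z_i(J,\sigma)$.
For a fixed $J$, it is a function of the samples alone.

\emph{The splits are typical.}
The split $\sigma_k$ is drawn after $J_k$ is determined.
It is therefore uniform given $J_k$ and all the samples.
Take a union bound over the at most $T$ episodes and the two current batches of each triple.
With probability at least $1-2XT\alpha$, every batch $i$ used in an episode $k$ satisfies
\begin{equation}\label{eq:typical}
Z_i(J_k,\sigma_k)\le\wb Z_i(J_k).
\end{equation}

\emph{Union bound over profiles.}
Fix a sequence of $K-1$ triples, to be read as the triples that end episodes $1,\dots,K-1$.
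It determines profiles $J_1,\dots,J_K$ and the set $I$ of the $2(K-1)$ batches in the completed blocks.
Fix also a map $k(\cdot):I\to\{1,\dots,K\}$.
There are at most $X^KK^{2K}\le(XT^2)^K$ ways to make these two choices.
For each of them, the variables $Z_i(J_{k(i)},\sigma)$ satisfy the hypotheses of Lem.~\ref{lem:decoupling}.
By Markov's inequality, with probability at least $1-e^{-\iota}$, all the choices satisfy
\[
\sum_{i\in I}\ln\Big(1+\frac\alpha2\wb Z_i(J_{k(i)})\Big)\ \le\ 32\iota\,\big(K\ln(4XT^2)+\iota\big)\ \le\ 64K\iota^2 .
\]
Apply this to the sequence that actually occurs, with $k(i)$ chosen to maximize $\wb Z_i(J_k)$.
Since $\ln^+z\le\ln(1+\alpha z/2)+2\iota$, we obtain
\begin{equation}\label{eq:total}
\sum_{i\in I}\max_{k\le K}\ln^+\wb Z_i(J_k)\ \le\ 64K\iota^2+4K\iota .
\end{equation}

\emph{Summing over time.}
A batch of size $n$ is used only while the next block of its triple is being filled, and that block has $4n$ samples.
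By Lem.~\ref{lem:loo}, \eqref{eq:typical} and \eqref{eq:total}, the steps at which $x_t$ uses a batch contribute to $\cE$ at most
\[
\frac4\eta\sum_{i\in I}\Big(3\iota+\max_{k\le K}\ln^+\wb Z_i(J_k)\Big)\ \le\ \frac4\eta\big(64K\iota^2+10K\iota\big)\ \le\ \frac{266\,K\iota^2}\eta .
\]
Each visited triple is played at most twice while its profile is $0$, and each such step contributes at most $2\Lambda$.
\end{proof}

\subsection{From $D$ to $\sqrt D$: Summing the squared increments}
We bound $\Sigma$ by telescoping the squared bias, as \citet{fruit20} do for MDPs.
Their argument uses both sides of the Bellman equation.
In a game only the inequality \eqref{eq:bellman} is available, because the opponent may play badly.
This inequality suffices, since $w_k\ge0$.

For $k=k_t$ we have the identity
\[
\zeta_t^2=w_k(s_{t+1})^2-w_k(s_t)^2-2w_k(s_t)\zeta_t .
\]
Let $c_t=\min\{1,w_{k_t}(s_t)/\Lambda\}$.
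Under $E$ we have $w_{k_t}(s_t)=\Lambda c_t$, and the differences of squares sum to at most $\Lambda^2$ in each episode.
Also $-c_t\zeta_t\le1+c_t(g^\star-r_t-\zeta_t)$.
So, on the event of Lem.~\ref{lem:mds} for these weights, if $E$ holds and the run has $K$ episodes,
\[
\Sigma\ \le\ K\Lambda^2+2\Lambda T+2\Lambda\Big(16\eta\Sigma+49\eta T+2\cE+\frac{2\iota}\eta\Big).
\]
Since $32\eta\Lambda\le\frac12$ and $49\eta\le1$, rearranging gives
\begin{equation}\label{eq:variance}
\Sigma\ \le\ 2K\Lambda^2+8\Lambda T+8\Lambda\Big(\cE+\frac\iota\eta\Big).
\end{equation}

\subsection{Completing the proof of Thm.~\ref{thm:upper}}
Combine \eqref{eq:decomposition}, Lem.~\ref{lem:mds} with $c_t=1$, and \eqref{eq:variance}, and then apply Lem.~\ref{lem:errors}.
This gives
\[
\Delta(T)\ \le\ 2K\Lambda+177\,\eta\Lambda T+4\cE+\frac{4\iota}\eta
\ \le\ 177\,\eta\Lambda T+\frac{1066\,K\iota^2}\eta+16\Lambda X_T .
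\]
We have used $E$ and, for each of the $T$ values of $K$, Lem.~\ref{lem:errors} once and Lem.~\ref{lem:mds} twice.
The total failure probability is at most $\delta/4+T(2XT+3)e^{-\iota}\le\delta$.

Each visited triple completes at most $\log_2T$ blocks, so $K\le2X_T\log_2T$.
Put $\Psi=\Lambda X_T\iota^2\ln T$.
By the choice of $\eta$, the last display gives $\Delta(T)\le\beta_0(\sqrt{\Psi T}+\Psi)$ for a numerical constant $\beta_0\ge1$.
If $\Psi\le T$, then $\Psi\le\sqrt{\Psi T}$.
If $\Psi>T$, then $\Delta(T)\le T\le\sqrt{\Psi T}$.
In both cases $\Delta(T)\le2\beta_0\sqrt{\Psi T}$. \qed

\section{Lower bound analysis}\label{sec:lower}
The lower bound of \citet{jaksch} hides one slightly better transition among about $SA$ candidates.
We let the opponent pose about $B$ such problems in succession on the same states.
The difficulty is that a single policy must solve all of them, or the value of the game would drop.
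We arrange this by reaching the hidden transitions along disjoint paths of a butterfly network.

\subsection{From one bandit problem to $B$: Constructing the game}
\paragraph{Parameters.}
Let $\ell$ be the largest integer such that $n=2^\ell$ satisfies $n(\ell+1)+2\le S/2$.
Since $S\ge400$, we have $\ell\ge5$, $\ell+2\le\log_2S$ and $n\ge S/(5\log_2S)$.
Put
\[
d=\frac D{10},\qquad N=\frac{nA}3,\qquad m=\bigg\lceil\frac B{10\log_2^2S}\bigg\rceil,\qquad
\kappa=\min\bigg\{2^{-12},\sqrt{\frac{dNm}{2^{13}T}}\bigg\},\qquad\varepsilon=(\ell+1)\kappa,
\]
and $d_j=d+(j-1)\varepsilon$ for $1\le j\le m$.
Then $d\ge\ell+1$, $N\ge32$, $m\le B$ and $(m-1)(\ell+1)\le n/2$.
Each of the two alternative hypotheses of Thm.~\ref{thm:lower} gives $B\kappa\le D$.
Hence $(m-1)\varepsilon\le d$, that is, $d\le d_j\le2d$.

\paragraph{States.}
The \emph{network states} are the pairs $(i,y)$ with $0\le i\le\ell$ and $y\in\{0,1\}^\ell$.
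Those with $i=0$ are \emph{sources}, and those with $i=\ell$ are \emph{exits}.
Actions $1,\dots,A-1$ are called \emph{regular}.
For $i<\ell$, the edge of a regular action $a$ goes from $(i,y)$ to $(i+1,y')$, where $y'$ is $y$ with bit $i+1$ set to $a\bmod2$.
Each source is joined to each exit by exactly one path of states.

There are two special states $\good$ and $\bad$.
The remaining states, at least $S/2$ in number, are \emph{tree states}.
Number all the states $1,\dots,S$, with the tree states first.
The reward is $1$ in $\good$ and $0$ elsewhere.
The initial state is $\bad$.

\paragraph{Hidden paths.}
We draw disjoint paths $P_1,\dots,P_m$ in turn.
Let $R_j=P_1\cup\dots\cup P_{j-1}$.
The path from a uniform source to an independent uniform exit is uniform in each layer.
So it meets $R_j$ with probability at most $(j-1)(\ell+1)/n\le\frac12$.
Let $u_j$ be the first source from which at least $n/2$ exits are reached by paths that avoid $R_j$.
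Draw the \emph{hidden pair} $\theta_j$ uniformly among the pairs formed by one of these exits and a regular action.
There are at least $N$ such pairs.
Let $P_j$ be the path from $u_j$ to the exit of $\theta_j$.

\paragraph{Transitions.}
The following transitions do not depend on the opponent.
\begin{itemize}
\item In $\bad$, every action leads to state $1$ with probability $1/(8d)$, and otherwise stays in $\bad$.
\item In every other state, action $A$ leads to $\bad$.
\item In tree state $s$, a regular action $a$ leads to state $\min\{2s+(a\bmod2),\,S\}$.
\end{itemize}
Through $\bad$ and the tree, the learner reaches any state in at most $1+8d+\log_2S\le D$ expected steps.
So the diameter is at most $D$.

Opponent's actions $b>m$ are copies of action $m$.
When the opponent plays $j\le m$, the remaining transitions under regular actions are as follows.
\begin{itemize}
\item From $\good$, move to $u_j$ with probability $1/(2d_j)$, and otherwise stay.
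\item From a state of $R_j$, move to $\good$.
\item From $(i,y)\notin R_j$ with $i<\ell$, follow the edge of the action. If this edge enters $R_j$, move to $\bad$ instead.
\item From an exit outside $R_j$, move to $\good$ or to $u_j$. The probability of $\good$ is
\[
\lambda_j'=\frac{\ell+1}{2d_j}\le\frac12\quad\text{for the pair }\theta_j,\qquad\qquad
\lambda_j=\lambda'_j-\frac\varepsilon{d_j}\quad\text{for every other pair}.
\]
\end{itemize}

\begin{lemma}\label{lem:value}
For every choice of the hidden pairs, $g^\star\ge\frac12$.
\end{lemma}
\begin{proof}
Consider the policy that follows each path $P_j$, plays $\theta_j$ at its exit, and plays a regular action in $\good$.
It is well defined because the paths are disjoint.
It never leaves $\{\good\}\cup P_1\cup\dots\cup P_m$.
On this set, put $h(\good)=0$ and $h(i,y)=i/2-d_j$ for $(i,y)\in P_j$.
Against an action $b\le m$, the quantity $r+p^\top h-h(s)$ takes the following values.
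\begin{itemize}
\item In $\good$, it is $1-d_b/(2d_b)=\frac12$.
\item At $(i,y)\in P_j$ with $b>j$, it is $d_j-i/2\ge\frac12$.
\item At $(i,y)\in P_j$ with $i<\ell$ and $b\le j$, it is $\frac12$.
\item At the exit of $P_j$ with $b=j$, it is $\lambda'_jd_j-\ell/2=\frac12$.
\item At the exit of $P_j$ with $b<j$, it is $d_j-d_b+\lambda_bd_b-\ell/2=d_j-d_b+\frac12-\varepsilon\ge\frac12$.
\end{itemize}
Starting from $\good$, the policy therefore earns at least $t/2-2d$ in expectation over $t$ steps, against every opponent.
\end{proof}

\subsection{Completing the proof of Thm.~\ref{thm:lower}}
Let $T_0=\lfloor dN/(2^{12}\kappa^2)\rfloor$.
Then $T_0\ge dN/(2^{13}\kappa^2)\ge\max\{T/m,\ \ell+1\}$.
Cut the horizon into at most $m$ \emph{phases} of length $T_0$, the last one possibly shorter.
The opponent plays action $j$ throughout phase $j$.
Let $C_j$ be the number of times the learner plays $\theta_j$ in phase $j$.
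Expectations below include the draw of the hidden pairs.

\begin{lemma}\label{lem:pulls}
$\varepsilon\sum_j\E[C_j]\le\kappa T/8$.
\end{lemma}
\begin{proof}
Call a regular action at an exit a \emph{pull}.
Before the first pull, and between any two pulls, the learner must cross the network or the tree, which takes at least $\ell$ steps.
So, if phase $j$ has length $T_j$, it contains at most $M_j$ pulls, where $M_1=T_1/(\ell+1)$ and $M_j=1+T_j/(\ell+1)$ for $j>1$.
We have $M_j\le2T_0/(\ell+1)$ and $\sum_jM_j\le T/(\ell+1)+T/T_0\le2T/(\ell+1)$.

Condition on $\theta_1,\dots,\theta_{j-1}$ and on the history before phase $j$.
The transitions of the earlier phases do not involve $\theta_j$, so $\theta_j$ is still uniform on at least $N$ pairs.
In phase $j$ it affects a single transition probability, and the later hidden pairs have no effect.
Let $\E_0$ refer to phase $j$ with $\lambda'_j$ replaced by $\lambda_j$, and let $C(\theta)$ count the pulls of a pair $\theta$ in this phase.
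The chain rule for relative entropy and Pinsker's inequality give
\[
\E[C(\theta)\mid\theta_j=\theta]\ \le\ \E_0[C(\theta)]+M_j\sqrt{\tfrac12\kl(\lambda_j,\lambda_j')\,\E_0[C(\theta)]},
\]
where the relative entropy between the two Bernoulli laws satisfies
\[
\kl(\lambda_j,\lambda'_j)\le\frac{(\lambda_j'-\lambda_j)^2}{\lambda_j'(1-\lambda_j')}\le\frac{4(\ell+1)\kappa^2}d .
\]
Average over $\theta$, using $\sum_\theta C(\theta)\le M_j$ and Jensen's inequality:
\[
\E[C_j]\ \le\ \frac{M_j}N+M_j\sqrt{\frac{4\kappa^2T_0}{dN}}\ \le\ \frac{M_j}{16}.
\]
Summing over $j$ proves the lemma.
\end{proof}

For phase $j$, define a potential $f_j:\cS\to[-2d,0]$ as follows.
Let $f_j(\bad)=-2d$, let $f_j(i,y)=i(\frac12-\kappa)-d_j$ on the network states outside $R_j$, and let $f_j=0$ on all other states.
For every $s$ and $a$, with $x=(s,a,j)$,
\begin{equation}\label{eq:potential}
r(x)+p(x)^\top f_j-f_j(s)\ \le\ \tfrac12-\kappa\big(1-r(x)\big)+\varepsilon\,\mathbf 1\{(s,a)=\theta_j\}.
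\end{equation}
Indeed, equality holds for regular actions in $\good$, along edges that stay outside $R_j$, and at exits outside $R_j$.
In $\bad$ the left-hand side is $\frac14$.
In all other cases it is at most $0$.

Sum \eqref{eq:potential} along the trajectory and take expectations.
The potential telescopes within each phase.
It cannot decrease over the first phase, which starts in $\bad$.
It decreases by at most $2d$ over each of the other phases, and there are at most $T/T_0$ of those.
Let $G=T/2-\E\sum_tr_t$, so that $\E\sum_t(1-r_t)=T/2+G$.
We obtain
\[
G\ \ge\ \kappa\Big(\frac T2+G\Big)-\varepsilon\sum_j\E[C_j]-\frac{2dT}{T_0}.
\]
Now $2dT/T_0\le2^{14}\kappa^2T/N\le\kappa T/8$.
Together with Lem.~\ref{lem:pulls}, this gives $(1-\kappa)G\ge\kappa T/4$.
By Lem.~\ref{lem:value}, $\E[\Delta(T)]\ge G\ge\kappa T/4$.
The same bound therefore holds for some fixed choice of the hidden pairs.
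The theorem follows from $dNm\ge DSAB/(1500\log_2^3S)$. \qed

\appendix
\section{Additional Results}\label{app:additional}
\begin{lemma}\label{lem:span}
Let the game have diameter at most $D$, and let $\gamma\in(0,1)$.
Let $\cL:\R^S\to\R^S$ be monotone, with $\cL(v+c)=\cL v+\gamma c$ for all scalars $c$.
Suppose that $\cL(-\tau_z)(s)\ge\gamma(1-\tau_z(s))$ for all $s\ne z$.
If $v=\cL v$ and $v\le1/(1-\gamma)$, then $\spn(v)\le D$.
Moreover, \eqref{eq:optimality} has a solution with $\spn(h^\star)\le D$.
\end{lemma}
\begin{proof}
Let $z$ maximize $v$, and let $c=\min_s\big(v(s)+\tau_z(s)\big)\le v(z)$.
Then $v\ge c-\tau_z$.
Suppose that $c<v(z)$.
The minimum is then attained at some $s\ne z$, and
\[
c-\tau_z(s)=\cL v(s)\ \ge\ \gamma c+\gamma\big(1-\tau_z(s)\big).
\]
This gives $(1-\gamma)c\ge\gamma+(1-\gamma)\tau_z(s)\ge1$, which contradicts $c<v(z)\le1/(1-\gamma)$.
So $c=v(z)$, and $v\ge v(z)-D$.

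By \eqref{eq:hitting}, the first part applies to the true discounted operator $v\mapsto\val[r+\gamma p^\top v]$ and its fixed point $v_\gamma$.
Thus $h_\gamma=v_\gamma-\min v_\gamma\in[0,D]^S$ and $g_\gamma=(1-\gamma)\min v_\gamma\in[0,1]$ satisfy $g_\gamma+h_\gamma=\val[r+\gamma p^\top h_\gamma]$.
Any limit point of $(g_\gamma,h_\gamma)$ as $\gamma\to1$ solves \eqref{eq:optimality}.
\end{proof}

\section{Concentration}
\subsection{Proof of Lemma~\ref{lem:mds}}\label{app:mds}
Let $\cF_t$ be generated by everything that happens before $a_t$ is drawn, including $s_t$, $\sigma_{k_t}$ and the opponent's choice $b_t$.
Given $\cF_t$, the action $a_t$ has law $\pi_{k_t}(\cdot|s_t)$.
Replace $c_t$ by $0$ whenever the conclusion of Lem.~\ref{lem:optimism} fails for episode $k_t$.
The weights remain $\cF_t$-measurable, and they are unchanged under $E$.
Define
\[
Y_t=g^\star-r_t-\zeta_t-e_t-\eta\,(4\zeta_t^2+1)-\frac{2\Lambda}T .
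\]

Suppose that $c_t>0$, and write $k=k_t$.
We have $\E[\zeta_t^2\mid\cF_t,a_t]\ge\V_{p(x_t)}(w_k)$.
So \eqref{eq:excess} gives
\[
\E[Y_t\mid\cF_t,a_t]\ \le\ g^\star+w_k(s_t)-\wt r_k(x_t)-q_k(x_t)^\top w_k-\frac{2\Lambda}T .
\]
By \eqref{eq:bellman}, $\E[Y_t\mid\cF_t]\le0$.
Also $|\zeta_t|\le\Lambda\le T$, $e_t\le2\Lambda$ and $4\eta\Lambda\le1$, so
\[
|Y_t|\le2|\zeta_t|+e_t+4\le8\Lambda,\qquad Y_t^2\le12\zeta_t^2+6\Lambda e_t+48 .
\]

It follows that $\prod_t(1+\eta c_tY_t)$ is a nonnegative supermartingale.
By Markov's inequality, its final value is at most $e^\iota$ with probability at least $1-e^{-\iota}$.
Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, on this event
\[
\sum_tc_tY_t\ \le\ \eta\,(12\Sigma+6\Lambda\cE+48T)+\frac\iota\eta .
\]
By the definition of $Y_t$, we have $\sum_tc_t(g^\star-r_t-\zeta_t)\le\sum_tc_tY_t+\cE+4\eta\Sigma+\eta T+2\Lambda$.
The lemma follows from $6\eta\Lambda\le1$ and $2\Lambda\le\iota/\eta$. \qed

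\subsection{Optimism of the KL Sets}\label{app:kl}
The next lemma is a known form of the empirical likelihood bound \citep[see][]{cappe}.
We include a short proof, based on the mixture argument of \citet{cover}.

\begin{lemma}\label{lem:kl}
Fix $h\in\R^S$ and $p\in\Delta_S$.
Let $\wh p$ be the empirical law of $n$ independent samples $s^1,\dots,s^n$ from $p$.
With probability at least $1-(n+1)e^{-\iota}$, some $q\in\Delta_S$ satisfies $\KL(\wh p\|q)\le\iota/n$ and $q^\top h\ge p^\top h$.
\end{lemma}
\begin{proof}
If $p^\top h=\max h$, take $q=\wh p$.
Otherwise let $f=(\max h-h)/(\max h-p^\top h)$, so that $f\ge0$ and $p^\top f=1$.
For $\theta\in[0,1]$, the product $W(\theta)=\prod_l\big(1-\theta+\theta f(s^l)\big)$ has mean one.
It is a nonnegative combination of the polynomials $\binom nj\theta^j(1-\theta)^{n-j}$, each of which is at most $1$ and has integral $1/(n+1)$.
Hence $\max W\le(n+1)\int_0^1W$.
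By Markov's inequality, $\max W\le e^\iota$ with probability at least $1-(n+1)e^{-\iota}$.

Let $\theta^*$ maximize $W$, and let $\psi=1-\theta^*+\theta^*f$.
Since $W(\theta^*)\ge W(0)=1$, the vector $\psi$ is positive on the support of $\wh p$.
Let $q_0=\wh p/\psi$ on this support, and $q_0=0$ elsewhere.
The first-order condition for $\ln W$ at $\theta^*$ reads $q_0^\top(1-\theta+\theta f)\le1$ for all $\theta\in[0,1]$.
Taking $\theta=0$ and $\theta=1$ shows that $q_0$ has mass at most one and that $q_0^\top f\le1$.
Obtain $q$ from $q_0$ by putting the missing mass on a maximizer of $h$.
Then $q^\top f\le1$, which means $q^\top h\ge p^\top h$.
Finally, $\KL(\wh p\|q)\le\wh p^\top\ln\psi=\frac1n\ln W(\theta^*)\le\iota/n$.
\end{proof}

We can now bound $\Prob(E^c)$.
For one batch, the reward condition in \eqref{eq:E} fails with probability at most $2e^{-2\iota}\le e^{-\iota}$, by Hoeffding's inequality.
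The other condition involves at most $S+1\le2S$ vectors.
By Lem.~\ref{lem:kl}, it fails for each of them with probability at most $Te^{-\iota}$.
There are at most $2XT$ batches, so
\[
\Prob(E^c)\ \le\ 2XT\cdot3ST\,e^{-\iota}\ =\ \frac\delta4 .
\]

\end{document}
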